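\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\oW}{\overline W}
\newcommand{\gen}{\operatorname{gen}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{More Communication Can Lower or Raise the Generalization Error in Federated Learning: Tight Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Federated Learning in which $K$ clients each make one pass of Stochastic Gradient Descent over $n$ samples, and their models are averaged $R$ times. For $L$-smooth Bregman losses, Chor, Sefidgaran and Zaidi bounded the expected generalization error by an average of per-round errors plus a remainder. For all learning rates below $2/L$, we replace this remainder by one that is never larger. For a constant learning rate $\eta\le 1/L$, its worst-case order is optimal. With $T=\eta Ln$, and in units of $\eta\sigma^2/K$ where $\sigma^2$ is the gradient variance, this order is $\min\{1,T\}\min\{1,T/R\}^2$. We then compare the true errors obtained on the same problem with any two numbers of rounds $R<R'$. The largest possible increase and the largest possible decrease are both of order $\min\{1,T\}\min\{1,\sqrt{K(1+T)/R}\}$. Thus the generalization error is not monotone in $R$, and the influence of communication fades once $R$ exceeds $K(1+T)$. A similar upper bound holds for all smooth convex losses with bounded gradient variance.
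\end{abstract}

\section{Introduction and Problem Setup}

Let $K$ clients hold independent datasets $S_k=\{Z_k^{(1)},\dots,Z_k^{(n)}\}$ of i.i.d.\ samples from an unknown distribution $\mu$, and let $S$ collect all $nK$ samples. Given a divisor $R$ of $n$, put $\tau=n/R$ and split the steps $1,\dots,n$ into rounds $I_r=\{(r-1)\tau+1,\dots,r\tau\}$. All clients start from a fixed $w_0\in\mathbb R^d$. At step $t$, client $k$ updates its model by
\begin{equation}\label{eq:sgd}
w\leftarrow w-\eta_t\nabla\ell(Z_k^{(t)},w),
\end{equation}
where $\ell$ is the loss and $\eta_t>0$. Let $W_k^{(r)}$ be its model after the last step of round $r$. The server computes
\[
\oW^{(r)}=\frac1K\sum_{k=1}^K W_k^{(r)},
\]
and every client begins the next round there. This algorithm is called FL-SGD, and its output is $\mathcal A_R(S)=\oW^{(R)}$.

For a collection of samples $s$, let $\gen(s,w)=\mathcal L(w)-|s|^{-1}\sum_{z\in s}\ell(z,w)$, where the population risk $\mathcal L(w)=\E\,\ell(Z,w)$ is assumed finite. Writing $S_{1:K,r}$ for the samples used in round $r$, define
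\[
G_R=\E\gen(S,\mathcal A_R(S)),\qquad
P_R=\frac1R\sum_{r=1}^R\E\gen(S_{1:K,r},\oW^{(r)}).
\]
Here $G_R$ is the expected generalization error, and $P_R$ is the per-round proxy of Barnes, Dytso and Poor~\cite{BDP}. The proxy is easier to study because it ignores the effect of a sample on later rounds. The main theorem of Chor, Sefidgaran and Zaidi~\cite{CSZ} bounds $G_R$ by $P_R$ plus a remainder. From this bound and from experiments, they argue that more communication does not reduce $G_R$. A comparison of upper bounds cannot decide this, so we ask:

\emph{What is the smallest valid remainder? By how much, and in which direction, can a change of $R$ move $G_R$ on a given problem?}

\subsection{Main Contributions}

For smooth Bregman losses, the setting of~\cite{CSZ}, we answer both questions up to absolute constants.
\begin{itemize}
\item Theorem~\ref{th:main} keeps the first term of \cite[Theorem~1]{CSZ} and improves each term of its remainder. A coefficient that can be exponentially large becomes bounded, and a perturbation of the data is charged only to the extent that local training rotates it.
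\item Theorem~\ref{th:rem} determines the worst-case order of $G_R-P_R$. It decays as $R^{-2}$, and Theorem~\ref{th:main} attains it.
\item Theorem~\ref{th:comm} determines the worst-case orders of $G_{R'}-G_R$ and of $G_R-G_{R'}$ for every pair $R<R'$. They coincide.
\item Theorem~\ref{th:general} extends the decay of $|G_{R'}-G_R|$ to general smooth convex losses.
\end{itemize}
Theorem~\ref{th:main} assumes $\eta_t<2/L$, and the other theorems assume a constant $\eta\le1/L$. No condition on the learning rates is stated in~\cite{CSZ}, but Section~\ref{sec:ex} shows that the bound there needs one.

\subsection{Related Works}

The one-round case for Bregman losses was treated in~\cite{BDP}. That paper, and later Gholami and Seferoglu~\cite{GS}, bound the multi-round proxy and anticipate that it is a conservative estimate of the true error. In our setting, this is correct for separable losses, false in general, and correct up to a second-order term when the rounds are short.

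After~\cite{CSZ}, Sefidgaran \emph{et al.}~\cite{SCZW} obtained PAC-Bayes and rate-distortion bounds for general losses and algorithms, and Kavian \emph{et al.}~\cite{KSE} treated Markovian data. Their explicit bounds increase with $R$. In another direction, the stability method of Hardt, Recht and Singer~\cite{HRS} was extended to federated averaging by Sun, Niu and Wei~\cite{SNW} and by Lei, Sun and Liu~\cite{LSL}. In our setting that method gives $|G_R|\le\frac{\sigma^2}{nK}\sum_t\eta_t$, which we regard as known. These results bound the error of one schedule at a time. To our knowledge, the worst-case orders of $G_R-P_R$ and $G_{R'}-G_R$ were not known.

We borrow several tools. The replacement of one sample is from~\cite{SSSS}, and its use with Bregman losses is from~\cite{BDP,CSZ}. The composition rule for averaged operators is due to Ogura and Yamada; see~\cite{CY}. Tracking the average and the dispersion of the local models is standard for local SGD~\cite{Stich,KMR,Wood}. Lemma~\ref{lem:moment} adapts second-moment arguments for stable algorithms~\cite{FV}. The lower bounds use the interpolation theorem of~\cite{THG}, and one of them uses the familiar device of giving each sample its own coordinate in a high-dimensional space.

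\subsection{Notations and Organization of the Paper}

Section~\ref{sec:res} states the results, Section~\ref{sec:ex} works out an example, and Section~\ref{sec:proofs} proves the theorems. All lemmas are proved in the Appendix.

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The norm $\|\cdot\|$ is Euclidean, $e_j$ is the $j$-th basis vector, and $\mathbf 1$ is the all-ones vector. For a random vector $Y$, we write $\|Y\|_{L^2}=(\E\|Y\|^2)^{1/2}$ and $\Var Y=\E\|Y-\E Y\|^2$. A function is $L$-smooth if its gradient is $L$-Lipschitz. Numbers of rounds always divide $n$.

\section{Main Results}\label{sec:res}

\subsection{Assumptions and Some Preliminaries}

The first two assumptions are those of~\cite{CSZ}.

\begin{assumption}\label{as:breg}
The loss is $\ell(z,w)=F(w)-F(z)-\ip{\nabla F(z)}{w-z}$ for a strictly convex, continuously differentiable $F:\mathbb R^d\to\mathbb R$.
\end{assumption}
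\begin{assumption}\label{as:smooth}
The function $F$ is $L$-smooth.
\end{assumption}

Put $\sigma^2=\Var\nabla F(Z)$, which is finite because $\|\nabla F(w)-\nabla F(z)\|^2\le2L\ell(z,w)$. Let $\xi_k^{(i)}=\nabla F(Z_k^{(i)})-\E\nabla F(Z)$. Under Assumption~\ref{as:breg}, $\gen(s,\cdot)$ is affine. Its slope is the average of the vectors $\xi$ over $s$, and its constant term has mean zero. Hence
\begin{equation}\label{eq:cov}
G_R=\frac1{nK}\sum_{k,i}\E\ip{\xi_k^{(i)}}{\oW^{(R)}},\qquad
P_R=\frac1{nK}\sum_{k,r}\sum_{i\in I_r}\E\ip{\xi_k^{(i)}}{\oW^{(r)}}.
\end{equation}

We need to follow the direction of a perturbation as well as its length. For $u\in\mathbb R^d$ and $B\ge0$, define the ball
\begin{equation}\label{eq:ball}
\N_B(u)=\Big\{v:\Big\|v-\frac{u}{1+B}\Big\|\le\frac{B\|u\|}{1+B}\Big\}
=\big\{v:\|u-v\|^2\le B(\|u\|^2-\|v\|^2)\big\}.
\end{equation}
Expanding the squares shows that the two descriptions agree. Every $v\in\N_B(u)$ has $\|v\|\le\|u\|$, and the balls grow with $B$.

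\begin{lemma}\label{lem:ball}
\begin{itemize}
\item[(i)] If $f$ is convex and $L$-smooth and $0<\eta<2/L$, then $(x-\eta\nabla f(x))-(y-\eta\nabla f(y))\in\N_\beta(x-y)$ with $\beta=\eta L/(2-\eta L)$.
\item[(ii)] If $v\in\N_A(u)$ and $w\in\N_B(v)$, then $w\in\N_{A+B}(u)$.
\item[(iii)] If $v\in\N_B(u)$, then $\|u\|\|v\|-\ip uv\le\min\{2,B^2/2\}\|u\|^2$.
\end{itemize}
\end{lemma}

\subsection{Upper Bound on the Expected Generalization Error}

For $i\in I_r$, replace $Z_k^{(i)}$ by an independent copy $\tilde Z_k^{(i)}$, and let $W_{k\setminus i}^{(r)}$ be the resulting value of $W_k^{(r)}$. Put
\[
\delta_k^{(i)}=\nabla F(\tilde Z_k^{(i)})-\nabla F(Z_k^{(i)}),\qquad
U_k^{(i)}=W_{k\setminus i}^{(r)}-W_k^{(r)}.
\]
In this notation, \cite[Theorem~1]{CSZ} reads\footnote{Its first term is written there as $\frac1{RK^2}\sum_{r,k}\E\gen(S_{k,r},\E[W_k^{(r)}\mid S_{k,r}])$, where $S_{k,r}$ is the data of client $k$ in round $r$ (we read the case $r=1$ as in the proof given there). This equals $P_R$ by \eqref{eq:cov}, since $W_j^{(r)}$ is independent of $S_{k,r}$ for $j\ne k$.}
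\begin{equation}\label{eq:old}
G_R\le P_R+\sum_{r=1}^{R-1}\frac{Lb_{r+1}}{nK^2}\sum_{i\in I_r}\sum_{k=1}^K\E\big[\|\nabla F(\tilde Z_k^{(i)})\|\,\|U_k^{(i)}\|\big],
\end{equation}
where $Lb_{r+1}=\sum_{q=r+1}^R\big(\prod_{t\in I_q}(1+L\eta_t)-1\big)$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:breg} and~\ref{as:smooth} hold, and let $\eta_t<2/L$ for all $t$. Then
\begin{equation}\label{eq:new}
G_R\le P_R+\sum_{r=1}^{R-1}\frac{c_r}{2nK^2}\sum_{i\in I_r}\sum_{k=1}^K
\E\Big[\|\delta_k^{(i)}\|\,\|U_k^{(i)}\|-\ip{\delta_k^{(i)}}{U_k^{(i)}}\Big],
\end{equation}
where $c_r=B_r/(1+B_r)$, $B_r=\sum_{t>r\tau}\beta_t$ and $\beta_t=\eta_tL/(2-\eta_tL)$. The right-hand side of \eqref{eq:new} is at most that of \eqref{eq:old}, and at most $\frac{\sigma^2}{nK}\sum_t\eta_t$.
\end{theorem}

The bracket in \eqref{eq:new} is $\|\delta\|\|U\|(1-\cos\vartheta)$, where $\vartheta$ is the angle through which the perturbation turns before the next aggregation. It is therefore of second order in the length of a round. To quantify this, assume from now on a constant learning rate $\eta$, and put
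\[
\lambda=\eta L,\qquad T=\lambda n,\qquad c=\frac{T}{1+T},\qquad\Gamma=\frac{\eta\sigma^2}{K}.
\]
Note that $c$ is within a factor $2$ of $\min\{1,T\}$, and that $\Gamma$ is the stability bound on $|G_R|$. For fixed $n,K,\eta,L$, let $\mathcal C$ be the class of all problems $(d,F,\mu,w_0)$ that satisfy Assumptions~\ref{as:breg} and~\ref{as:smooth} and have $\sigma>0$.

\begin{theorem}\label{th:rem}
Let $\lambda\le1$. For every problem in $\mathcal C$, the remainder in \eqref{eq:new} is at most $\Gamma c\min\{2,T^2/(6R^2)\}$. If $K\ge2$ and $1<R<n$, then
\[
2^{-14}\,c\min\Big\{1,\frac{T^2}{R^2}\Big\}\le\sup_{\mathcal C}\frac{G_R-P_R}{\Gamma}\le c\min\Big\{2,\frac{T^2}{6R^2}\Big\}.
\]
The lower bound holds already for $d=3$ and distributions $\mu$ supported on two points.
\end{theorem}

In the excluded cases $R=1$ and $R=n$, the remainder in \eqref{eq:new} is zero. In all other cases with $K\ge2$, the proxy can underestimate the true error. The next corollary gives two conditions under which bounds on the proxy carry over to $G_R$.

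\begin{corollary}
Let $\lambda\le1$ and consider a problem in $\mathcal C$.
\begin{itemize}
\item[(i)] If $F(w)=\sum_jF_j(w_j)$ is separable, then $G_R\le P_R$.
\item[(ii)] If $R\ge T$, then $G_R\le\big(1+T^2/(3R^2)\big)P_R$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
In (i), both sides add over the coordinates, so we may take $d=1$. The map $w\mapsto w-\eta F'(w)$ is nondecreasing. Hence $\delta_k^{(i)}U_k^{(i)}\ge0$, and the remainder in \eqref{eq:new} vanishes. In (ii), inequality \eqref{eq:Plow} below gives $P_R\ge\Gamma/2$, and we apply Theorem~\ref{th:rem}.
\end{IEEEproof}

\subsection{Effect of Communication Rounds $R$}

We now compare two schedules with the same loss, distribution, initialization and learning rate. Define
\[
R^\star=K(1+T),\qquad
\Psi_R=c\min\Big\{1,\sqrt{R^\star/R}\Big\}=\min\big\{c,\sqrt{c\lambda K\tau}\big\}.
\]

\begin{theorem}\label{th:comm}
Let $\lambda\le1$ and $K\ge2$. For all $R<R'$, and for each choice of the sign,
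\[
2^{-14}\,\Psi_R\le\sup_{\mathcal C}\frac{\pm(G_{R'}-G_R)}{\Gamma}\le2\,\Psi_R .
\]
The lower bounds remain valid when restricted to problems with $G_R,G_{R'}\ge\Gamma/2$.
\end{theorem}

So every increase in the number of rounds strictly lowers a positive generalization error on some problem and strictly raises it on another. In particular, the monotonicity suggested in~\cite{CSZ} does not hold throughout the class studied there.

Suppose that $T\ge1$. While $R\le R^\star$, further communication can move the error by a constant fraction of $\Gamma$, even if $R'/R$ is close to $1$. For small $\varepsilon$, a number of rounds $R$ of order $R^\star/\varepsilon^2$ is necessary and sufficient to guarantee $|G_{R'}-G_R|\le\varepsilon\Gamma$ on all of $\mathcal C$. The upper bound is dimension-free. The lower bound uses a dimension that grows with $n$ and $K$, and we do not claim it in fixed dimension.

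The decay beyond $R^\star$ does not depend on the Bregman form of the loss.

\begin{assumption}\label{as:gen}
Each $\ell(z,\cdot)$ is convex and $L$-smooth on $\mathbb R^d$. For all $w$, we have $\E\nabla\ell(Z,w)=\nabla\mathcal L(w)$ and $\Var\nabla\ell(Z,w)\le\sigma^2$.
\end{assumption}

This follows from Assumptions~\ref{as:breg} and~\ref{as:smooth}. It also covers logistic and Huber regression with bounded features.

\begin{theorem}\label{th:general}
Let Assumption~\ref{as:gen} hold and let $\lambda\le1$. For all $R<R'$,
\[
|G_{R'}-G_R|\le\big(1+4\lambda\sqrt{n/K}\big)\,\Gamma\,c\sqrt{R^\star/R}.
\]
\end{theorem}

By Theorem~\ref{th:comm}, this is optimal up to an absolute constant when $K\ge2$, $R\ge R^\star$ and $\lambda\le\sqrt{K/n}$.

\section{An Exactly Solvable Example}\label{sec:ex}

Let $d=1$ and $F(w)=Lw^2/2$, and let $Z$ be uniform on $\{-1,1\}$. The updates are linear, and $U_k^{(i)}=\eta(1-\lambda)^{r\tau-i}\delta_k^{(i)}$ for $i\in I_r$. From \eqref{eq:cov},
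\[
G_R=\Gamma\,\frac{1-(1-\lambda)^n}{\lambda n},\qquad P_R=\Gamma\,\frac{1-(1-\lambda)^\tau}{\lambda\tau}.
\]
If $\lambda\le1$ or $\tau=1$, the remainder in \eqref{eq:new} is zero, whereas the remainder in \eqref{eq:old} equals
\[
\frac{R-1}{2}\big((1+\lambda)^\tau-1\big)P_R .
\]
This is at least $TP_R/4$ for every $R\ge2$, and it grows exponentially with $\tau$.

Now take $n=R=3$. Then $G_R=\Gamma(1-\lambda+\lambda^2/3)$, while the right-hand side of \eqref{eq:old} is $\Gamma(1+\lambda)$. Hence \eqref{eq:old} fails for $\lambda>6$, so it does need a restriction on the learning rate.

\section{Proofs of the Theorems}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:main}}

Fix $k$ and $i\in I_r$, and drop these indices. Replace $Z$ by $\tilde Z$. Let $u$, $U$ and $V$ be the resulting changes in the model of client $k$ just after gradient step $i$, in $W_k^{(r)}$, and in the output, respectively.

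\begin{lemma}\label{lem:prop}
If each $\ell(z,\cdot)$ is convex and $L$-smooth and $\eta_t<2/L$ for all $t$, then $U\in\N_A(u)$ with $A=\sum_{i<t\le r\tau}\beta_t$, and $KV\in\N_{B_r}(U)$.
\end{lemma}

Here $\nabla\ell(z,w)=\nabla F(w)-\nabla F(z)$, so $u=\eta_i\delta$. Let $Y$ be a square-integrable function of $S$, and let $\tilde Y$ be its value after the replacement. Since $Z$ and $\tilde Z$ are i.i.d., $\E\ip\xi Y=\frac12\E\ip\delta{\tilde Y-Y}$. The change in $\oW^{(r)}$ is $U/K$, so \eqref{eq:cov} becomes
\begin{equation}\label{eq:sym}
G_R=\frac1{2nK^2}\sum_{k,i}\E\ip\delta{KV},\qquad P_R=\frac1{2nK^2}\sum_{k,i}\E\ip\delta U.
\end{equation}
By Lemma~\ref{lem:prop} and \eqref{eq:ball}, $\|KV-(1-c_r)U\|\le c_r\|U\|$. Therefore
\begin{equation}\label{eq:key}
\ip\delta{KV}\le(1-c_r)\ip\delta U+c_r\|\delta\|\|U\|.
\end{equation}
Summing over $k$ and $i$, and noting that $c_R=0$, gives \eqref{eq:new}.

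The right-hand side of \eqref{eq:key} is at most $\|\delta\|\|U\|\le\eta_i\|\delta\|^2$, and $\E\|\delta\|^2=2\sigma^2$. This gives the comparison with $\frac{\sigma^2}{nK}\sum_t\eta_t$. For the comparison with \eqref{eq:old}, the subadditivity of $x/(1+x)$ yields $2c_r\le L\sum_{t>r\tau}\eta_t\le Lb_{r+1}$. Since $\|U\|$ is symmetric in $Z$ and $\tilde Z$, we also have
\[
\tfrac12\E\big[\|\delta\|\|U\|-\ip\delta U\big]\le\E\big[\|\delta\|\|U\|\big]\le2\,\E\big[\|\nabla F(\tilde Z)\|\|U\|\big].
\]
Together these compare the two remainders term by term. \hfill$\blacksquare$

\subsection{Upper Bounds in Theorems~\ref{th:rem}, \ref{th:comm} and~\ref{th:general}}

Since $\lambda\le1$, we have $\beta_t\le\lambda$ and $c_r\le c$.

\emph{Theorem~\ref{th:rem}.} Put $s=r\tau-i\in\{0,\dots,\tau-1\}$, so that $A\le\lambda s$. Lemmas~\ref{lem:prop} and~\ref{lem:ball}(iii) give
\[
\|\delta\|\|U\|-\ip\delta U\le\eta\|\delta\|^2\min\{2,\lambda^2s^2/2\}.
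\]
The average of $s^2$ over a round is at most $\tau^2/3$, and $\lambda\tau=T/R$. Substitution in \eqref{eq:new} proves the upper bound.

By subadditivity again, $A/(1+A)\le\lambda s/2$. So \eqref{eq:ball} gives $\ip\delta U\ge(1-\lambda s)\eta\|\delta\|^2$, and by \eqref{eq:sym},
\begin{equation}\label{eq:Plow}
P_R\ge\Gamma\big(1-T/(2R)\big).
\end{equation}

\emph{Theorem~\ref{th:comm}.} Lemmas~\ref{lem:prop} and~\ref{lem:ball}(ii) give $KV\in\N_T(\eta\delta)$. By \eqref{eq:ball} and \eqref{eq:sym}, we get $(1-2c)\Gamma\le G_R\le\Gamma$ for every $R$. Hence $|G_{R'}-G_R|\le2c\Gamma$. For the other branch of $\Psi_R$, we run both schedules on the same data.

\begin{lemma}\label{lem:couple}
Under Assumption~\ref{as:gen} with $\lambda\le1$, we have $\E\|\mathcal A_R(S)-\mathcal A_n(S)\|^2\le\frac14\,cT\eta^2\sigma^2n/R$.
\end{lemma}

Apply the lemma to $R$ and to $R'>R$. The triangle inequality and $T=c(1+T)$ give
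\begin{equation}\label{eq:dist}
\frac{\sigma}{\sqrt{nK}}\,\|\mathcal A_{R'}(S)-\mathcal A_R(S)\|_{L^2}\le\Gamma\sqrt{cTK/R}=\Gamma c\sqrt{R^\star/R}.
\end{equation}
The average of all the $\xi_k^{(i)}$ has $L^2$ norm $\sigma/\sqrt{nK}$. By \eqref{eq:cov} and the Cauchy--Schwarz inequality, $|G_{R'}-G_R|$ is at most the left-hand side of \eqref{eq:dist}.

\emph{Theorem~\ref{th:general}.} Enumerate the samples as $Z_1,\dots,Z_N$ with $N=nK$. Let $\E_j$ denote integration over $Z_j$ alone, and put $\phi(z,w)=\nabla\mathcal L(w)-\nabla\ell(z,w)$.

\begin{lemma}\label{lem:moment}
Under Assumption~\ref{as:gen}, if $Y=Y(S)$ satisfies $\|Y-\E_jY\|_{L^2}\le b$ for all $j$, then $\|N^{-1}\sum_j\phi(Z_j,Y)\|_{L^2}\le\sigma/\sqrt N+4Lb$.
\end{lemma}

The model at which a sample is used is independent of that sample and of its copy, so $\E\|u\|^2\le2\eta^2\sigma^2$. By Lemma~\ref{lem:prop}, $\|V\|\le\|u\|/K$. Hence the output $Y$ of any schedule satisfies $\|Y-\E_jY\|_{L^2}^2=\frac12\E\|V\|^2\le(\eta\sigma/K)^2$. By convexity, so does $Y_\theta=(1-\theta)\mathcal A_R(S)+\theta\mathcal A_{R'}(S)$ for $\theta\in[0,1]$. Finally,
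\[
G_{R'}-G_R=\int_0^1\E\Big\langle\frac1N\sum_j\phi(Z_j,Y_\theta),\ \mathcal A_{R'}(S)-\mathcal A_R(S)\Big\rangle\,d\theta .
\]
The Cauchy--Schwarz inequality, Lemma~\ref{lem:moment} with $b=\eta\sigma/K$, and \eqref{eq:dist} complete the proof. \hfill$\blacksquare$

\subsection{A Reduction for the Lower Bounds}

It is convenient to let the objective depend on the step. A \emph{time-varying system} consists of convex $\lambda$-smooth functions $f_1,\dots,f_n$ on $\mathbb R^{d'}$ and a nonconstant, finitely supported random vector $\zeta\in\mathbb R^{d'}$. We run FL-SGD from $0$, with \eqref{eq:sgd} replaced by
\[
x\leftarrow x-\nabla f_t(x)+\zeta_k^{(t)},
\]
where the $\zeta_k^{(t)}$ are independent copies of $\zeta$. Let $\bar x^{(r)}$ be the aggregated models of the run with $R$ rounds, and put
\[
g_R=\frac{\sum_{k,i}\E\ip{\zeta_k^{(i)}-\E\zeta}{\bar x^{(R)}}}{n\Var\zeta},\qquad
p_R=\frac{\sum_{k,r}\sum_{i\in I_r}\E\ip{\zeta_k^{(i)}-\E\zeta}{\bar x^{(r)}}}{n\Var\zeta}.
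\]
One extra coordinate, acting as a clock, turns such a system into a single Bregman loss with i.i.d.\ data.

\begin{lemma}\label{lem:clock}
Let $\lambda\le1$. For every time-varying system there is a sequence of problems in $\mathcal C$ along which $G_R/\Gamma\to g_R$ and $P_R/\Gamma\to p_R$, simultaneously for all $R$. These problems have $d=d'+1$, and $\mu$ has as many atoms as the law of $\zeta$.
\end{lemma}

\subsection{Lower Bound in Theorem~\ref{th:rem}}

The early rounds will rotate a perturbation before it is aggregated, and the late rounds will rotate it back. Put
\[
q_s=1-(1-\lambda)^s,\qquad\bar q=\frac1\tau\sum_{s=0}^{\tau-1}q_s,\qquad\kappa=\bar q/8,
\]
with $q_0=0$. On $\mathbb R^2$, define the convex $\lambda$-smooth functions
\[
f_t(x)=\begin{cases}
\frac\lambda4\big(x_1+x_2-\frac12\big)_+^2&\text{in the first $\lfloor R/2\rfloor$ rounds (first phase)},\\[2pt]
\frac{\lambda}{2(1+\kappa^2)}(-\kappa x_1-x_2)_+^2&\text{in the other rounds (second phase)}.
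\end{cases}
\]
Let $\zeta=e_1$ with probability $\theta$, and $\zeta=0$ otherwise. For any function $Y$ of the samples,
\[
\frac{\E\ip{\zeta_k^{(i)}-\E\zeta}{Y}}{\Var\zeta}=\E\big[\ip{e_1}{Y}\mid\zeta_k^{(i)}=e_1\big]-\E\big[\ip{e_1}{Y}\mid\zeta_k^{(i)}=0\big].
\]
Since $\nabla f_t(0)=0$, letting $\theta\to0$ gives
\begin{equation}\label{eq:impulse}
g_R-p_R\to\frac1n\sum_r\sum_{i\in I_r}K\ip{e_1}{\bar x^{(R)}-\bar x^{(r)}},
\end{equation}
where the $i$-th term is computed in the run whose only nonzero sample is $\zeta_1^{(i)}=e_1$.

If $i$ is in the second phase, all gradients in this run vanish and the term is zero.

Let $i\in I_r$ be in the first phase, and put $s=r\tau-i$. Client $1$ is at $e_1$ after step $i$. Each further step of the round moves it along $-(1,1)$ and multiplies $x_1+x_2-\frac12$ by $1-\lambda$. The other clients stay at $0$. Hence
\[
K\bar x^{(r)}=(1-q_s/4,\,-q_s/4).
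\]
As $K\ge2$, the coordinates of $\bar x^{(r)}$ sum to at most $1/2$, so this point does not move in the rest of the first phase. The second phase has $m\ge n/2$ steps. Each moves the point along $(\kappa,1)$ and multiplies $(-\kappa x_1-x_2)_+$ by $1-\lambda$. The $i$-th term of \eqref{eq:impulse} is therefore
\[
\frac{\kappa\,q_m}{1+\kappa^2}\Big(\frac{q_s}4-\kappa\Big(1-\frac{q_s}4\Big)\Big)_+\ \ge\ \frac{\kappa\,q_m}{1+\kappa^2}\Big(\frac{q_s}4-\kappa\Big).
\]
Its average over $s$ is at least $\kappa^2q_m/(1+\kappa^2)\ge\bar q^2q_m/65$.

For all $s$ we have $q_s\ge\lambda s/(1+\lambda s)$, so $q_m\ge c/2$. The sequence $(q_s)$ is concave and $\tau-1\ge\tau/2$, so $\bar q\ge q_{\tau-1}/2\ge\min\{1,T/R\}/6$. The first phase contains at least a third of the steps. The limit in \eqref{eq:impulse} is thus at least $c\min\{1,T/R\}^2/14040$. Since $14040<2^{14}$, Lemma~\ref{lem:clock} finishes the proof. \hfill$\blacksquare$

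\subsection{Lower Bounds in Theorem~\ref{th:comm}}

Each sample will occupy its own coordinate, whose value is about $1$ before aggregation and about $1/K$ afterwards. A symmetric convex function can then tell the two schedules apart and shrink either one of them. The next lemma supplies this function.

\begin{lemma}\label{lem:sym}
Let $x,x',h,h'\in\mathbb R^{d'}$. Suppose that each of $h$, $h'$, $x-h/\lambda$ and $x'-h'/\lambda$ has nonincreasing entries, and that
\begin{equation}\label{eq:two}
\ip{h-h'}{x-x'-(h-h')/\lambda}\ge0.
\end{equation}
Then there is a convex $\lambda$-smooth $f$, invariant under permutations of the coordinates, with $\nabla f(x)=h$, $\nabla f(x')=h'$, and $\|\nabla f\|\le\max\{\|h\|,\|h'\|\}$ everywhere.
\end{lemma}

\emph{Step 1: parameters.} Primes refer to the run with $R'$ rounds, so $\tau'=n/R'<\tau$. For $t\in[n]$, put
\[
s_t=(t-1)\bmod\tau,\quad m_t=K(t-1-s_t),\quad s'_t=(t-1)\bmod\tau',\quad m'_t=K(t-1-s'_t),
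\]
\[
\Delta_t=(s_t-s'_t)_+,\qquad\epsilon=\frac{\Psi_R}{64},\qquad\alpha=\frac{4\epsilon^2}{cK\tau},\qquad\gamma_t=\frac{\epsilon\Delta_t}{nK\tau}.
\]
We have $\Psi_R\le c\le\min\{1,T\}$, $\Psi_R^2\le c\lambda K\tau$, $K\ge2$, and $\sum_t\Delta_t\le\sum_ts_t\le n\tau/2$. Therefore
\begin{equation}\label{eq:par}
\epsilon\le\frac1{64},\qquad\frac\alpha\lambda\le\frac1{1024},\qquad\alpha\tau\le\frac\epsilon{32},\qquad
\frac{K\gamma_t}\lambda\le\frac\epsilon T\le\frac1{64},\qquad K\sum_t\gamma_t\le\frac\epsilon2.
\end{equation}

\emph{Step 2: the intended trajectories.} Let $\zeta$ be uniform on $\{e_1,\dots,e_{d'}\}$ with $d'\ge nK$, and let $\mathcal E$ be the event that all $nK$ samples are distinct. Work on $\mathcal E$ and consider a client just before step $t$. Call a coordinate \emph{fresh} if this client has drawn it in the current round, \emph{shared} if some client drew it in an earlier round, and \emph{unused} otherwise. There are $s_t$ fresh and $m_t$ shared coordinates in the run with $R$ rounds, and $s'_t$ and $m'_t$ in the other run.

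We prescribe the gradients in two ways, one for each sign. They vanish when $\Delta_t=0$, and they always vanish on unused coordinates. When $\Delta_t>0$, the other entries are as follows.
\[
\begin{array}{c|ccc}
\text{construction}&\text{fresh, both runs}&\text{shared, $R$ rounds}&\text{shared, $R'$ rounds}\\\hline
(+)&\alpha+K\gamma_t&\gamma_t&0\\
(-)&\alpha+\gamma_t&0&\gamma_t
\end{array}
\]
Run both schedules with these vectors in place of the gradients. Unused coordinates stay at $0$. A fresh coordinate starts at $1$ and loses at most $\alpha+K\gamma_t$ at each of fewer than $\tau$ steps. It is then divided by $K$, and afterwards loses at most $\gamma_t$ per step. By \eqref{eq:par}, $\alpha\tau+K\sum_t\gamma_t\le\epsilon$. Hence
\begin{equation}\label{eq:inv}
\text{fresh values lie in }[1-\epsilon,1],\qquad\text{shared values lie in }[(1-\epsilon)/K,\,1/K].
\end{equation}
In a given run, the value of a fresh or shared coordinate before step $t$ depends only on $t$ and on the step at which it was drawn. So the nonincreasing rearrangement of a client's model is the same for all clients and all outcomes in $\mathcal E$. Call it $x$ in the first run and $x'$ in the second. It lists the fresh, shared and unused coordinates in this order. Let $h_t$ and $h'_t$ be the prescribed gradients, listed in the corresponding orders.

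\emph{Step 3: the prescribed vectors are gradients.} If $\Delta_t=0$, take $f_t=0$. Otherwise, drop the index $t$ and check the hypotheses of Lemma~\ref{lem:sym}. By the table, $h$ and $h'$ are nonincreasing and constant on each of the three groups. By \eqref{eq:par} and \eqref{eq:inv}, the fresh entries of $x-h/\lambda$ and $x'-h'/\lambda$ exceed $3/4$, and their shared entries lie in $[0,1/2]$. So these two vectors are nonincreasing as well.

For \eqref{eq:two}, note that $m'=m+K\Delta$, so that $s'+m'\ge s+m$. We split the inner product by position $j$.
\begin{itemize}
\item If $j\le s'$ or $j>s'+m'$, then $h_j=h'_j$, and the contribution is zero.
\item The $\Delta$ positions $s'<j\le s$ are fresh in $x$ and shared in $x'$. There $h_j-h'_j\ge\alpha$, and the second factor is at least $3/4-1/2$. They contribute at least $\alpha\Delta/4$.
\item The $m\le nK$ positions $s<j\le s+m$ are shared in both. There $|h_j-h'_j|=\gamma$ and $|x_j-x'_j|\le\epsilon/K$. They contribute at least
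\[
-nK\gamma\Big(\frac\epsilon K+\frac\epsilon{KT}\Big)=-\frac{\epsilon^2\Delta}{cK\tau}=-\frac{\alpha\Delta}4.
\]
\item If $s+m<j\le s'+m'$, then $x_j=h_j=0$, and the contribution is $h'_j(x'_j-h'_j/\lambda)\ge0$.
\end{itemize}
Thus \eqref{eq:two} holds, and Lemma~\ref{lem:sym} provides $f_t$. Its gradient commutes with permutations. By induction on $t$, both runs of the resulting system follow the trajectories of Step~2 on $\mathcal E$.

\emph{Step 4: the difference of the errors.} Let $d'\to\infty$. Then $\Pr(\mathcal E)\to1$, $\|\E\zeta\|\to0$ and $\Var\zeta\to1$. The gradient bound in Lemma~\ref{lem:sym} does not depend on $d'$, so all iterates are uniformly bounded, also outside $\mathcal E$. On $\mathcal E$,
\[
\sum_{k,i}\ip{\zeta_k^{(i)}}{\bar x^{(R)}}=\ip{\mathbf 1}{\bar x^{(R)}}=n-\sum_t\ip{\mathbf 1}{h_t},
\]
and likewise for $R'$. Therefore $g_R$ and $g_{R'}$ converge, with limits in $[1-\epsilon,1]$ by \eqref{eq:inv}, and
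\[
g_{R'}-g_R\to\frac1n\sum_t\ip{\mathbf 1}{h_t-h'_t}.
\]
Consider a step with $\Delta_t>0$. In construction $(+)$, we have $\ip{\mathbf 1}{h_t-h'_t}=\gamma_tm'_t+\alpha\Delta_t$. In construction $(-)$, we have $\ip{\mathbf 1}{h'_t-h_t}=\gamma_tm'_t-(\alpha+\gamma_t)\Delta_t$. Since $m'_t\ge2\Delta_t$, construction $(\pm)$ satisfies
\begin{equation}\label{eq:gain}
\lim_{d'\to\infty}\pm(g_{R'}-g_R)\ge\frac1n\sum_t\Big(\frac{\gamma_tm'_t}2-\alpha\Delta_t\Big).
\end{equation}

Put $\rho_r=\tau^{-2}\sum_{t\in I_r}\Delta_t\in[0,1/2]$ and $\rho=R^{-1}\sum_r\rho_r$. If $t\in I_r$ and $\Delta_t>0$, then $m'_t=K((r-1)\tau+\Delta_t)$. The Cauchy--Schwarz inequality and $r-1\ge2\sum_{r'<r}\rho_{r'}$ give
\[
\frac1n\sum_t\gamma_tm'_t\ge\frac\epsilon{R^2}\sum_r\big((r-1)\rho_r+\rho_r^2\big)\ge\epsilon\rho^2 .
\]
Also, $n^{-1}\sum_t\alpha\Delta_t=\alpha\tau\rho\le\epsilon\rho/32$. So the right-hand side of \eqref{eq:gain} is at least $\epsilon\rho(\rho/2-1/32)$.

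It remains to bound $\rho$ from below. Write $\tau=\nu a$ and $\tau'=\nu a'$ with $\nu=\gcd(\tau,\tau')$, so that $a>a'\ge1$ and $\nu aa'$ divides $n$. Let $t$ be uniform on $[n]$, and let $J$ and $J'$ be the residues of $\lfloor(t-1)/\nu\rfloor$ modulo $a$ and $a'$. Then $s_t-s'_t=\nu(J-J')$. By the Chinese remainder theorem, $J$ and $J'$ are independent and uniform. An independent copy $J''$ of $J$ is stochastically larger than $J'$, so
\[
\rho=\frac{\E(J-J')_+}a\ge\frac{\E(J-J'')_+}a=\frac{a^2-1}{6a^2}\ge\frac18 .
\]
Hence the right-hand side of \eqref{eq:gain} is at least $\epsilon/256=2^{-14}\Psi_R$. Lemma~\ref{lem:clock} completes the proof. \hfill$\blacksquare$

\appendices
\section{Proofs of the Lemmas}

We use the standard co-coercivity inequality: if $f$ is convex and $L$-smooth on $\mathbb R^d$, then
\begin{equation}\label{eq:coco}
\ip{\nabla f(x)-\nabla f(y)}{x-y}\ge\|\nabla f(x)-\nabla f(y)\|^2/L.
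\end{equation}

\subsection{Proof of Lemma~\ref{lem:ball}}

(i) Put $u=x-y$ and $v=u-\eta(\nabla f(x)-\nabla f(y))$. By \eqref{eq:coco},
\[
\|u\|^2-\|v\|^2=2\ip{u-v}u-\|u-v\|^2\ge\Big(\frac2{\eta L}-1\Big)\|u-v\|^2=\frac{\|u-v\|^2}\beta.
\]

(ii) By the triangle and Cauchy--Schwarz inequalities,
\[
\|u-w\|\le\sqrt{A(\|u\|^2-\|v\|^2)}+\sqrt{B(\|v\|^2-\|w\|^2)}\le\sqrt{(A+B)(\|u\|^2-\|w\|^2)}.
\]

(iii) The bound $2\|u\|^2$ follows from $\|v\|\le\|u\|$. With $y=\|u\|-\|v\|\ge0$,
\[
2\big(\|u\|\|v\|-\ip uv\big)=\|u-v\|^2-y^2\le2B\|u\|y-y^2\le B^2\|u\|^2 .
\]

\subsection{Proof of Lemma~\ref{lem:prop}}

After step $i$, the two runs use identical samples. Parts (i) and (ii) of Lemma~\ref{lem:ball} therefore give $U\in\N_A(u)$. No other client is affected in round $r$, so $\oW^{(r)}$ changes by $U/K$.

Suppose that the starting point of a round $q>r$ changes by $v$. By the same argument, each $W_j^{(q)}$ changes by an element of $\N_B(v)$, where $B=\sum_{t\in I_q}\beta_t$. This ball is convex, so it also contains the change in $\oW^{(q)}$. Applying Lemma~\ref{lem:ball}(ii) across the rounds gives $V\in\N_{B_r}(U/K)$, which is equivalent to $KV\in\N_{B_r}(U)$.

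\subsection{Proof of Lemma~\ref{lem:couple}}

In the run with $R$ rounds, let $W_{k,t}$ be the model of client $k$ after step $t$ and after any aggregation that follows it. Let $\bar W_t$ be the average of these models. Let $X_t$ be the common model after step $t$ of the run with $n$ rounds. Put
\[
D_t=\bar W_t-X_t,\qquad Q_t=\frac1K\sum_k\|W_{k,t}-\bar W_t\|^2=\frac1{2K^2}\sum_{k,l}\|W_{k,t}-W_{l,t}\|^2 .
\]
Fix $t$. Let $y_k=W_{k,t-1}-\bar W_{t-1}$ and $a_k=\nabla\ell(Z_k^{(t)},W_{k,t-1})-\nabla\ell(Z_k^{(t)},X_{t-1})$, and let $\bar a$ be the average of the $a_k$. Then $D_t=D_{t-1}-\eta\bar a$. By \eqref{eq:coco}, $\ip{a_k}{D_{t-1}+y_k}\ge\|a_k\|^2/L$. Averaging over $k$ and using $\sum_ky_k=0$, we obtain
\[
\ip{\bar a}{D_{t-1}}\ge\frac{\|\bar a\|^2}L+\frac1K\sum_k\Big(\frac{\|a_k-\bar a\|^2}L-\ip{a_k-\bar a}{y_k}\Big)\ge\frac{\|\bar a\|^2}L-\frac L4Q_{t-1}.
\]
Since $2/\lambda-1\ge1/\lambda$, it follows that
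\[
\|D_t\|^2+\frac1\lambda\|D_t-D_{t-1}\|^2\le\|D_{t-1}\|^2+\frac\lambda2Q_{t-1}.
\]
We have $D_0=0$ and $\sum_t\|D_t-D_{t-1}\|^2\ge\|D_n\|^2/n$. Summation gives
\begin{equation}\label{eq:energy}
\Big(1+\frac1T\Big)\|D_n\|^2\le\frac\lambda2\sum_{t=0}^{n-1}Q_t .
\end{equation}

The map $w\mapsto w-\eta\nabla\mathcal L(w)$ is nonexpansive. Given the past, the gradient noises of distinct clients are independent and centered. Each step therefore increases $\E\|W_{k,t}-W_{l,t}\|^2$ by at most $2\eta^2\sigma^2$, and each aggregation resets it to zero. Hence $\E Q_t\le\eta^2\sigma^2(t\bmod\tau)$, and $\sum_{t<n}\E Q_t\le\eta^2\sigma^2n\tau/2$. Inserting this in \eqref{eq:energy} yields $\E\|D_n\|^2\le cT\eta^2\sigma^2\tau/4$.

\subsection{Proof of Lemma~\ref{lem:moment}}

Each $\phi(z,\cdot)$ is $2L$-Lipschitz. Put $\phi_j=\phi(Z_j,\E_jY)$ and, for $l\ne j$, $\phi_{jl}=\phi(Z_j,\E_j\E_lY)$. Since $\E_j$ is a contraction in $L^2$,
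\[
\|\phi_j\|_{L^2}\le\sigma,\qquad\|\phi(Z_j,Y)-\phi_j\|_{L^2}\le2Lb,\qquad\|\phi_j-\phi_{jl}\|_{L^2}\le2Lb.
\]
Moreover, $\E_j\phi_j=\E_j\phi_{jl}=0$, and $\phi_{jl}$ does not depend on $Z_l$. Hence, for $j\ne l$,
\[
\E\ip{\phi_j}{\phi_l}=\E\ip{\phi_j-\phi_{jl}}{\phi_l-\phi_{lj}}\le4L^2b^2 .
\]
Thus $\|N^{-1}\sum_j\phi_j\|_{L^2}\le\sigma/\sqrt N+2Lb$, and the triangle inequality gives the claim.

\subsection{Proof of Lemma~\ref{lem:clock}}

We use the following theorem of~\cite{THG}. Given finitely many triples $(w_j,v_j,H_j)$, there is a convex $\lambda$-smooth function $H$ on the whole space with $H(w_j)=H_j$ and $\nabla H(w_j)=v_j$ if and only if
\begin{equation}\label{eq:thg}
H_j-H_l-\ip{v_l}{w_j-w_l}-\frac1{2\lambda}\|v_j-v_l\|^2\ge0\quad\text{for all }j,l.
\end{equation}

Let $\mathcal X_t$ be the finite set of points at which $\nabla f_t$ can be evaluated, over all clients, outcomes and values of $R$. For $M>0$, the numbers $y_t=M(1-\lambda/2)^{t-1}$ are distinct. At each point $(x,y_t)$ with $x\in\mathcal X_t$, prescribe the value $f_t(x)+\lambda y_t^2/4$ and the gradient $(\nabla f_t(x),\lambda y_t/2)$.

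For two points with the same $t$, \eqref{eq:thg} holds because $f_t$ is convex and $\lambda$-smooth. For $t\ne t'$, its left-hand side is $\lambda(y_t-y_{t'})^2/8$ plus a quantity that does not depend on $M$. So an interpolant $H$ exists when $M$ is large. Start the iteration $w\leftarrow w-\nabla H(w)+(\zeta_k^{(t)},0)$ from $w_0=(0,M)$. By induction, for every $R$, its last coordinate before step $t$ is $y_t$, and its other coordinates reproduce the time-varying system.

For $0<\varepsilon<1$, put
\[
F_\varepsilon=\frac1\eta\Big((1-\varepsilon)H+\frac{\varepsilon\lambda}2\|\cdot\|^2\Big).
\]
This function is $L$-smooth and strongly convex, so its gradient is a bijection. Let $\mu$ be the law of $Z=(\nabla F_\varepsilon)^{-1}((\zeta,0)/\eta)$. The resulting problem belongs to $\mathcal C$ and has $\Gamma=\Var\zeta/(\eta K)$. Its update \eqref{eq:sgd} is
\[
w\leftarrow w-(1-\varepsilon)\nabla H(w)-\varepsilon\lambda w+(\zeta_k^{(t)},0).
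\]
For each of the finitely many outcomes and schedules, the iterates are continuous in $\varepsilon$ at $0$. Letting $\varepsilon\to0$ in \eqref{eq:cov} proves the lemma.

\subsection{Proof of Lemma~\ref{lem:sym}}

Put $v=x-h/\lambda$ and $v'=x'-h'/\lambda$. With $\Pi$ ranging over the permutation matrices, define the convex, permutation-invariant function
\[
\psi(u)=\max_\Pi\max\big\{\ip{\Pi h}u-\ip h{v'},\ \ip{\Pi h'}u-\ip{h'}{v'}\big\}.
\]
By the rearrangement inequality, the identity maximizes both expressions at $u=v$ and at $u=v'$. At $v'$ both maxima equal $0$, so $h'\in\partial\psi(v')$. At $v$ the first is at least the second by \eqref{eq:two}, so $h\in\partial\psi(v)$.

The Moreau envelope $f(w)=\min_u\{\psi(u)+\frac\lambda2\|w-u\|^2\}$ is convex, $\lambda$-smooth and permutation-invariant. It satisfies $\nabla f(u+a/\lambda)=a$ whenever $a\in\partial\psi(u)$. Hence $\nabla f(x)=h$ and $\nabla f(x')=h'$. Finally, every gradient of $f$ is a subgradient of $\psi$, so its norm is at most $\max\{\|h\|,\|h'\|\}$.

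\end{document}
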